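# Memory lower bounds for quantum market equilibrium computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum algorithm of Huang and Rebentrost solves the Eisenberg–Gale program of a linear Fisher market with $n$ buyers and $m$ goods to additive error $\varepsilon$, using $\tilde O(\sqrt{mn\max(m,n)}/\varepsilon^2)$ queries and $\tilde O(m+n)$ memory. We determine how much of this memory the speedup needs when the output consists of allocation entries. For polynomially related $m$ and $n$, their query bound can be met with $\tilde O(\min(m,n))$ qubits and cannot be met with $\min(m,n)^{1-\Omega(1)}$. For $m=n$, an algorithm with $n^a$ queries and $n^b$ qubits, up to factors polynomial in $\log n$ and $1/\varepsilon$, must have $a+b\ge 5/2$ whenever $b<1$. Their algorithm has $(a,b)=(3/2,1)$. For $n^2\le m\le n^{O(1)}$, a memory of $n^{1-\Omega(1)}$ qubits forces $\Omega(mn)$ queries already at a small constant error. The proofs construct markets whose valuations share a secret that every sufficiently accurate allocation largely reveals.

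## 1 Introduction

An equilibrium of a linear Fisher market is an optimum of the Eisenberg–Gale (EG) convex program [2]. Proportional response (PR) dynamics approaches this optimum by reading all $mn$ valuations in each iteration [3]. Huang and Rebentrost [1] replaced the sums in PR dynamics by quantum estimates and obtained an algorithm that is sublinear in $mn$.

Their algorithm stores a few numbers for every buyer and every good. For a large market this is a substantial demand on a quantum computer, and it does not come from amplitude estimation, which needs very little workspace. We ask whether the speedup survives with less memory, and whether the stored solution can be compressed.

In this work, we prove lower bounds for both questions. They apply to every quantum query algorithm, allow the output to appear in any order, and charge nothing for storing the input. We also reduce the memory of the algorithm of [1] to the threshold that the lower bounds identify. Table 1 summarizes the results, with $r=\min(m,n)$ and $N=\max(m,n)$.

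| Result | Memory | Total queries | Queries per entry after preprocessing |
|---|---|---|---|
| Algorithm of [1] | $\tilde O(N)$ | $\tilde O(N\sqrt r/\varepsilon^2)$ | $O(1)$ |
| Upper bound (Theorem 4) | $\tilde O(r)$ | $\tilde O(N\sqrt r/\varepsilon^2)$ | $\tilde O(\sqrt r)$ |
| Lower bound (Theorem 3) | $r/K$ | $\Omega(N\sqrt m\,G)$ | $\Omega(\sqrt m\,G)$ |

**Table 1.** *Main results.* Here $G=\min\{K^{1-\delta},\varepsilon^{-1/\delta}\}$ for any fixed $\delta\in(0,1)$. The lower bound assumes that $K$ and $1/\varepsilon$ exceed a constant, that $r/K\ge\log_2(mn)$, and that $N/r\le K^{O(1)}$. Its last column allows unlimited preprocessing and unlimited workspace during each evaluation.

For square markets and polynomial dependence on $1/\varepsilon$, saving a factor $K$ in memory therefore costs almost a factor $K$ in queries. Beating the classical $n^2$ by a polynomial factor takes more than $\sqrt n$ qubits. With many goods the transition is abrupt. At $m=n^2$ and a small constant error, $\tilde O(n)$ qubits give $\tilde O(n^{2.5})$ queries, while $n^{0.99}$ qubits require $\Omega(n^3)$, the size of the input.

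We know of no earlier quantum time–memory lower bound for market equilibrium. Such bounds are known for sorting and matrix problems [5, 6], through the method of Borodin and Cook [4]. The closest is the $\Omega(n^{2.5}/S)$ bound for matrix mapping with $S$ qubits, due to Beame, Kornerup and Whitmeyer [7]. They also use hypercontractivity to handle adaptively chosen outputs, as we do. Gao, Ji and Xie [8] construct a Boolean function whose quantum advantage vanishes in small space. For the related problem of matrix scaling, quantum query lower bounds without a memory restriction appear in [9].

The new difficulty is that an approximate optimum is insensitive to any single small buyer, yet its individual entries must be far more expensive than a search through one row. Recursive constructions overcome a similar difficulty in classical lower bounds for estimating matching size [10, 11]. Their analysis follows the subgraph that a classical algorithm discovers. We need exact agreement of moments instead, in the sense of bounded indistinguishability [12]. We obtain it by repeated degree amplification, in the spirit of Bun and Thaler [13], using a new amplification step that a market can decode.

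## 2 Preliminaries

**Notations.** Let $[n]=\{0,\dots,n-1\}$. The notation $\tilde O$ hides powers of $\log(mn/\varepsilon)$. The degree of a function on a Boolean cube is the degree of its multilinear polynomial. For a set $U$ of coordinates, $\chi_U$ is the corresponding $\pm1$-valued parity.

**Fisher market equilibrium.** Buyer $i\in[n]$ has budget $B_i>0$ and value $v_{ij}>0$ for good $j\in[m]$. These numbers are rationals of $O(\log mn)$ bits. An allocation is a matrix $x\ge0$ with column sums $1$, and $u_i(x)=\sum_jv_{ij}x_{ij}$. With $\bar B=\sum_iB_i$, the EG objective is
$$\Phi(x)=-\frac1{\bar B}\sum_iB_i\ln u_i(x).$$
Let $x^*$ minimize $\Phi$. We call $x$ *$\varepsilon$-optimal* if $\Phi(x)-\Phi(x^*)\le\varepsilon$. Rescaling to $\bar B=1$ and $v_{ij}\le1$, as in [1], does not change this notion.

Put $u_i^*=u_i(x^*)$, $\beta_i=B_i/u_i^*$, $p_j=\max_i\beta_iv_{ij}$ and $\rho_{ij}=\beta_iv_{ij}/p_j\le1$. The optimality conditions say that $x^*_{ij}>0$ only if $\rho_{ij}=1$. Hence $\sum_jp_jx^*_{ij}=B_i$ and $\sum_jp_j=\bar B$. With $\psi(t)=t-1-\ln t\ge0$, direct expansion gives
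$$\bar B\big(\Phi(x)-\Phi(x^*)\big)=\sum_iB_i\,\psi\Big(\frac{u_i(x)}{u_i^*}\Big)+\sum_{i,j}p_jx_{ij}(1-\rho_{ij}).\tag{1}$$

**Quantum computation.** A query is the map $|i,j,\cdot\rangle\mapsto|i,j,\cdot\oplus v_{ij}\rangle$. Budgets are given for free. An *estimate* of $x_{ij}$ is a number within $x_{ij}/10$ of it.

**Definition 1 (Bounded memory).** An algorithm with $S$ qubits alternates queries with arbitrary quantum instruments on $S$ qubits. The instruments may depend on the step number but not on $v$, and their outcomes go to a write-only tape. Classical working memory and the contents of working QRAM count towards $S$.

A run is *successful* if, for some $\varepsilon$-optimal $x$, the tape lists the nonzero entries in row $0$ and column $0$ of $x$. Each appears once, as its position and an estimate, in any order. The algorithm *reports an $\varepsilon$-optimal allocation* if it succeeds with probability at least $2/3$ on every market.

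Thus we ask only for the bundle of one buyer and the division of one good. The lower bounds apply all the more to printing the whole allocation. The algorithm of [1] gives access to bids, and dividing these by its price estimates gives estimates of the allocation.

**Definition 2 (Stored allocation).** An *$(S,Q)$ data structure* assigns a string of $S$ classical bits to each market. Its evaluator receives the string and a pair $(i,j)$, makes at most $Q$ queries, and has unlimited workspace. For each market there must be an $\varepsilon$-optimal $x$ such that, for each $(i,j)$, the evaluator returns an estimate of $x_{ij}$ with probability at least $2/3$.

We use two standard facts.

**Fact 1** ([16]). If each valuation depends on at most one bit of a string $X$, then any outcome probability of a $T$-query computation with a fixed initial state has degree at most $2T$ in $X$.

**Fact 2** ([17, Theorem 9.22]). A function $P$ of degree at most $k$ on a Boolean cube satisfies $\|P\|_2\le e^k\|P\|_1$ under the uniform measure.

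**Faulty proportional response dynamics.** Start from $\hat b^{(0)}_{ij}=B_i/m$, with $\bar B=1$. Let $\tilde p_j^{(t)}$ approximate $\sum_i\hat b^{(t)}_{ij}$, and let $\tilde\nu_i^{(t)}$ approximate $\sum_jv_{ij}\hat b^{(t)}_{ij}/\tilde p_j^{(t)}$. The update is
$$\hat b^{(t+1)}_{ij}=\frac{B_iv_{ij}\hat b^{(t)}_{ij}}{\tilde p_j^{(t)}\tilde\nu_i^{(t)}}.$$

**Fact 3** ([1, Theorem 4 and Appendix A]). Suppose all relative errors are at most $\log m/(8\mathcal T)$, and let $t^*\in[\mathcal T]$ maximize $\sum_iB_i\log\tilde\nu_i^{(t)}$. Normalizing the columns of $\hat b^{(t^*)}$ gives a $(2\log m/\mathcal T)$-optimal allocation. Moreover, a sum of $k$ nonnegative numbers can be approximated to relative error $\zeta$, with failure probability $\gamma$, using $O(\sqrt k\,\zeta^{-1}\log(1/\gamma))$ queries.

The summation routine consists of maximum finding and amplitude estimation, and uses polylogarithmic workspace.

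## 3 Secret sharing in networks

We first work with approximate optimality conditions for weighted fractional matching. Section 4 realizes these conditions in a market.

**Definition 3 (Network and state).** A *network* is a bipartite graph on *buyers* and *goods*, with vertex capacities $c_s>0$ and edge weights $\omega_{st}>0$. Some buyers are *inputs*, and some other vertices are *outputs*. Each input $s$ has a row $X_s\in\{0,1\}^{\lfloor m/4\rfloor}$ and is *marked* if $X_s\ne0$.

A *state for $X$ with tolerance $\eta$* consists of edge flows $f_{st}\ge0$ and vertex potentials $\phi_s\ge0$. Writing $f(s)=\sum_tf_{st}$ for the *load* of $s$, we require:

- **(S1)** $\phi_s+\phi_t\ge\omega_{st}$ on every edge, and $\phi_s+\phi_t\le\omega_{st}+\eta$ if $f_{st}>0$.
- **(S2)** $f(s)\le(1+\eta)c_s$ at every vertex.
- **(S3)** $f(s)\ge(1-\eta)c_s$ if $\phi_s>0$ and $s$ is neither an output nor a marked input.
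- **(S4)** $\phi_s\ge c_s$ at every marked input.

An output $s$ is *open* if $f(s)=0$, and *closed* if $\phi_s\ge c_s$.

**Definition 4 (Scheme).** Fix $\eta$, $\alpha$ and $q$. A *scheme of width $w$* consists of a network and a distribution $\mu_y$ on $X$ for each *secret* $y\in\{0,1\}^w$. The network has $w$ outputs of capacity $1$, all on one side. Output $l$ is *correct* if it is open when $y_l=1$ and closed when $y_l=0$. The scheme has:

- *error $\gamma$* if, for each $y$ and $l$, with probability at least $1-\gamma$ over $X\sim\mu_y$, output $l$ is correct in every state for $X$;
- *gain $\Gamma$* if, for each polynomial $P(X)$ of degree $E\le\alpha wq$, the function $y\mapsto\mathbb E_{\mu_y}P$ has degree at most $E/(q\Gamma)$;
- *cost $\Lambda$* if all capacities and weights are integers in $[1,\Lambda]$ and the total capacity is at most $\Lambda w$.

Gain controls the number of queries needed per secret bit. Cost controls the accuracy at which a market reveals the secret. Our main construction makes the cost an arbitrarily small power of the gain.

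**Theorem 1 (Large gain at small cost).** *For all $\delta,\eta_0>0$ there are constants $0<\eta\le\min(\eta_0,1/240)$, $\alpha>0$, $D\ge2$ and $C_0\ge3$ with the following property. For all sufficiently large $m$ and $w$, there is $q=\Theta(\sqrt m)$ such that, for every $\Gamma\in\{1,D,D^2,\dots\}$, some scheme of width $w$ has tolerance $\eta$, error $\eta$, gain $\Gamma$ and cost $C_0\Gamma^{\delta/2}$. Its outputs may be placed on either side.*

The proof is in Appendix B, and its idea is as follows. We write each secret bit as the OR of $\Delta\approx D^2$ mostly zero bits, which multiplies the gain by $D$. Hiding these bits recursively would multiply the cost by $\Delta$, which is too much. We therefore place them on the edges of a random $\Delta$-regular graph and mask each edge by random bits at its two ends.

Only the $2w$ vertex masks need the strongest available scheme. Cancelling masks without reading them requires cycles, and small subgraphs have few cycles, so a much cheaper scheme suffices for the masked edges. Each mask is used on $\Delta$ edges, but it carries appreciable flow only where the hidden bit is $1$. Constant capacity is therefore enough for it.

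## 4 Quantum lower bound

A *probe* is a nonempty set of at most $d$ outputs. It is *true* if all its secret bits are $0$, and *sound* in a state if all its outputs are correct. The next lemma, proved in Appendix C, turns probes into allocation entries.

**Lemma 2 (From schemes to markets).** *Take a scheme with tolerance $\eta\le1/240$, width $w$ and cost $\Lambda\ge3$, where $\Lambda w\le r/4$. Let its outputs be buyers if $m\ge n$ and goods otherwise. Take $M\le N/4$ probes such that each output lies in at most $dM/w$ of them.*

*There are markets $v(X)$ with $n$ buyers, $m$ goods and fixed budgets, in which each valuation depends on at most one bit of $X$. Each probe has its own fixed entry in row $0$ or column $0$ and a fixed positive threshold. Each $X$ has a state such that, for every secret and every $\varepsilon$-optimal allocation, all but $O(d\Lambda^2\varepsilon M/\eta^2)$ of the sound probes satisfy the following: an estimate of the probe's entry exceeds its threshold if and only if the probe is true.*

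**Theorem 3 (Queries versus memory).** *For all $\delta\in(0,1)$ and $\theta\ge0$ there is $c_0>0$ such that the following holds. Let $0<\varepsilon\le c_0$ and $\log_2(mn)\le S\le c_0r$. Put $K=r/S$, assume $N/r\le K^\theta$, and let*
$$G=\min\{K^{1-\delta},\ \varepsilon^{-1/\delta}\}.$$

1. *Every algorithm with $S$ qubits that reports an $\varepsilon$-optimal allocation makes $T\ge c_0N\sqrt m\,G$ queries.*
2. *Every $(S,Q)$ data structure for $\varepsilon$-optimal allocations has $Q\ge c_0\sqrt m\,G$.*

*Proof.* Implied constants depend only on $\delta$ and $\theta$. By choosing $c_0$ last, we may assume that $K$, $G$ and $r$ exceed any such constant.

*Parameters.* Fix an even integer $d\ge4\theta+40$, and apply Theorem 1 with $\eta_0=2^{-d}/(6d)$. For a small constant $c_1\le1$, let $\Gamma$ be the largest power of $D$ not exceeding $c_1G$. Set
$$\Lambda=C_0\Gamma^{\delta/2},\qquad w=\Big\lfloor\frac r{4\Lambda}\Big\rfloor,\qquad M=w\Big\lfloor\frac N{4w}\Big\rfloor\ge\frac N8.$$
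Since $\Lambda^2\varepsilon\le C_0^2c_1^\delta$, we can fix $c_1$ so that Lemma 2 has at most $2^{-d}M/6$ exceptions.

From $\Gamma\le K^{1-\delta}$ we get $w/(S\Gamma)=\Omega(K^{\delta/2})$ and $w/S=\Omega(\sqrt K)$. Also $M/S\le K^{\theta+1}$. Hence
$$S\Gamma\le\alpha w\qquad\text{and}\qquad\Big(\frac{2w}{edS}\Big)^{d/2}>\frac{eM}S.$$
By Lemma A.3, there are $M$ probes satisfying the hypothesis of Lemma 2 such that any $S$ of them contain at least $dS/2$ outputs. Draw $y$ uniformly, draw $X\sim\mu_y$, and use the market $v(X)$.

*A correct algorithm finds many true probes.* Say that the algorithm *claims* a probe when it prints a value above the threshold at that probe's entry. In a successful run, no probe is claimed twice. Let $Y$ be the number of true claims minus the number of false claims in a successful run, and let $Y=0$ otherwise.

Each probe is true with probability at least $2^{-d}$, and unsound with probability at most $d\eta\le2^{-d}/6$. In a successful run, $Y$ is at least the number of true probes minus the numbers of unsound and exceptional probes. The success probability is at least $2/3$ on every input, so
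$$\mathbb EY\ge\Big(\frac23-\frac16-\frac16\Big)2^{-d}M=\frac{2^{-d}M}3.\tag{2}$$

*A short segment finds few true probes.* Suppose the computation consists of $J$ segments, each with at most $T_0=\lfloor Sq\Gamma/2\rfloor$ queries, and only $S$ qubits enter each segment. Divide the claims of each segment into consecutive blocks of $2S$, leaving fewer than $2S$ over. Call a list of $2S$ probes *lucky* if they are distinct and at least $S$ of them are true. By the choice of probes, a fixed list is lucky with probability at most $4^S2^{-dS/2}$ over $y$.

Fix a segment and a block position. Let $P_{\mathcal L}(X)$ be the probability that this block exists and equals the list $\mathcal L$ when the segment starts in the maximally mixed state. The actual entering state depends on $X$, but it is at most $2^S$ times the maximally mixed state in the semidefinite order. The actual probability is therefore at most $2^SP_{\mathcal L}(X)$.

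By Fact 1, $P_{\mathcal L}$ has degree at most $Sq\Gamma\le\alpha wq$. Thus $\bar P_{\mathcal L}(y)=\mathbb E_{\mu_y}P_{\mathcal L}$ has degree at most $S$. These functions are nonnegative and sum to at most $1$. Cauchy–Schwarz and Fact 2 bound the probability that the block is lucky by
$$2^S\sum_{\mathcal L}\|\bar P_{\mathcal L}\|_2\,\big(4^S2^{-dS/2}\big)^{1/2}\le(4e)^S2^{-dS/4}\le2^{-6S}.$$

A successful run has at most $M$ claims, and each of its blocks that is not lucky contributes negatively to $Y$. So $Y\le2SJ$ unless one of the first $M$ blocks of some segment is lucky. Since $Y\le M\le2^S$,
$$\mathbb EY\le2SJ+M\cdot JM2^{-6S}\le3SJ.$$
Together with (2), this gives
$$J\ge\frac{2^{-d}M}{9S}.\tag{3}$$

*Part 1.* Take $J=\max(1,\lceil T/T_0\rceil)$. Since $M/S\ge K/8$, inequality (3) gives $J\ge2$. Hence $T\ge JT_0/2=\Omega(Mq\Gamma)=\Omega(N\sqrt m\,G)$.

*Part 2.* Evaluate each probe's entry $O(d)$ times and print the median, so that each estimate fails with probability at most $2^{-d}/3$. Claims are always distinct, so we now define $Y$ as true claims minus false claims in every run. Inequality (2) still holds, because $1-\frac13-\frac16-\frac16=\frac13$.

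Group the evaluations into segments of $20\cdot2^dS$ probes. Only the stored string enters a segment, and the number of segments is at most $2^{-d}M/(10S)$. This contradicts (3) unless $20\cdot2^dS\cdot O(d)\cdot Q>T_0$. Therefore $Q=\Omega(q\Gamma)=\Omega(\sqrt m\,G)$. ∎

**Corollary 3.1.** *Let $N\le r^{O(1)}$, and consider algorithms that report an $\varepsilon$-optimal allocation.*

1. *An algorithm with $N\sqrt r\,\mathrm{poly}(\log N,1/\varepsilon)$ queries needs $r^{1-o(1)}$ qubits at $\varepsilon=1/\log N$. If $m=n$, it needs $n/\mathrm{polylog}\,n$ qubits.*
2. *Let $m=n$ and $b<1$. An algorithm with $n^a\,\mathrm{poly}(\log n,1/\varepsilon)$ queries and $n^b\,\mathrm{poly}(\log n,1/\varepsilon)$ qubits has $a+b\ge5/2$.*
3. *Let $m\ge n^2$ and fix $b<1$. There is a constant $\varepsilon>0$ at which an algorithm with $n^b$ qubits needs $\Omega(m^{3/2})$ queries, and hence $\Omega(mn)$.*

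*Proof.* For 1, suppose $T\le N\sqrt r(\log N/\varepsilon)^k$ with $k\ge1$, and take $\delta=1/(2k+1)$. If $K\ge\log^{4k+2}N$, then $G=\log^{2k+1}N$, and the bound of Theorem 3 exceeds $T$ for large $N$. The condition $N/r\le K^\theta$ holds with constant $\theta$ when $K=r^{\Omega(1)}$ or $m=n$. For 2, take $\varepsilon=n^{-\delta}$. The theorem gives $a\ge5/2-b-O(\delta)$ for every small $\delta$. For 3, take $\delta=1/2$ and $K\approx n^{1-b}$, and use $G\ge1$. ∎

## 5 Quantum algorithm

The memory threshold in Corollary 3.1 is attained by reordering the computation in [1].

**Theorem 4 (Memory for the smaller side suffices).** *For $\varepsilon\in(0,1/2]$, an $\varepsilon$-optimal allocation can be reported with $\tilde O(r)$ qubits and $\tilde O(N\sqrt r/\varepsilon^2)$ queries. There is also a data structure with $S=\tilde O(r)$ and $Q=\tilde O(\sqrt r)$.*

*Proof.* Assume $m\ge2$ and $\bar B=1$. Let $\mathcal T=\lceil2\log m/\varepsilon\rceil$, and let $\approx$ denote relative error at most $\min\{1/100,\log m/(8\mathcal T)\}$. Starting from $R_i^{(0)}=B_i/m$ and $C_j^{(0)}=1$, compute
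$$\frac1{C_j^{(t+1)}}\approx\sum_iv_{ij}^tR_i^{(t)},\qquad\frac{B_i}{R_i^{(t+1)}}\approx\sum_jv_{ij}^{t+1}C_j^{(t+1)}.$$
Then $\hat b_{ij}^{(t)}=R_i^{(t)}v_{ij}^tC_j^{(t)}$ follows the faulty PR dynamics, with $\tilde p_j^{(t)}=C_j^{(t)}/C_j^{(t+1)}$ and $\tilde\nu_i^{(t)}=B_iR_i^{(t)}/R_i^{(t+1)}$.

Each vector in the sequence $R^{(0)},C^{(1)},R^{(1)},\dots$ depends only on its predecessor. Store the current vector of length $r$, and generate the next vector, of length $N$, in blocks of $r$ entries. Approximate each block's contribution to the $r$ sums defining the following vector, and then discard the block. All terms are positive, so adding the contributions preserves relative error.

A block needs at most $2r$ sums of at most $r$ terms, which costs $\tilde O(r^{3/2}/\varepsilon)$ queries with a sufficiently small failure probability. The total over all blocks and iterations is $\tilde O(N\sqrt r/\varepsilon^2)$. Floating-point numbers of $\tilde O(1)$ bits suffice, since rounding can be absorbed in the relative error.

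The sums $\sum_iB_i\log R_i^{(t)}$ can be accumulated along the way, and their consecutive differences determine $t^*$. By Fact 3, the allocation
$$x_{ij}=\frac{R_i^{(t^*)}v_{ij}^{t^*}}{\sum_kR_k^{(t^*)}v_{kj}^{t^*}}$$
is $\varepsilon$-optimal. If $n\le m$, retain $R^{(t^*)}$ and approximate the denominator on demand. If $m<n$, retain $C^{(t^*)}$ and $C^{(t^*+1)}$. The latter approximates the reciprocal of the denominator, and the former lets us approximate $R_i^{(t^*)}$ on demand. In both cases an estimate of $x_{ij}$ needs one sum of $r$ terms to relative error $1/100$. This costs $\tilde O(\sqrt r)$ queries per entry, and $\tilde O(N\sqrt r)$ for a row and a column. ∎

## 6 Discussion

**Constant error.** For square markets, the factor $K^{1-\delta}$ in Theorem 3 needs $\varepsilon$ to be a small inverse power of $K$. At constant error the theorem gives only $\Omega(n^{3/2})$ for such markets. We do not know whether a polynomial penalty for small memory persists there, as it does with many goods.

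**Scope.** The lower bounds count classical and quantum memory together, so they do not say how much of it must be coherently accessible. They concern allocation entries, rather than bids without prices. The hard markets also use unequal budgets.

**Potential for matching algorithms.** For square markets, the line $a+b=5/2$ is attained at its endpoint $b=1$. Whether it can be attained at any $b<1$ remains open.

## A Probabilistic tools

The first lemma is a variant of the dual polynomials for OR in [14, 15]. The other two are standard expansion estimates.

**Lemma A.1.** *Let $\gamma\in(0,1/10]$ and $C_\gamma=(3/\gamma)^2\ln(1/\gamma)$. For integers $D\ge1$ and $\Delta\ge C_\gamma D^2$, there are distributions $\nu_0,\nu_1$ on $\{0,1\}^\Delta$ such that:*

1. *they give the same expectation to every polynomial of degree at most $D+1$;*
2. *$\nu_0(0)\ge1-\gamma$ and $\nu_1(0)\le\gamma$;*
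3. *under either one, each coordinate is $1$ with probability at most $C_\gamma/\Delta$.*

*Proof.* Put $R=3/\gamma\ge30$ and take the $D+3$ nodes $0$, $1$, $R$ and $R^2k^2$ for $1\le k\le D$. The divided-difference weights $1/\prod_{s\ne t}(t-s)$ annihilate polynomials of degree at most $D+1$. Normalize their absolute values to $\lambda_0=1$, so that $\lambda_t=\prod_{s\ne0,t}s/|t-s|$ for $t\ne0$.

The inequality $\prod_k(1-\xi/k^2)\ge1-2\xi$, valid for $0\le\xi\le1$, gives $\lambda_1\le2$ and $\lambda_R\le2/R$. For $t=R^2k^2$,
$$\lambda_t=\frac1{t-1}\cdot\frac R{t-R}\cdot\frac{2(D!)^2}{(D-k)!\,(D+k)!}\le\frac{8R}{t^2}.$$
Hence $\sum_{t\ge R}\lambda_t\le3/R=\gamma$ and $\sum_tt\lambda_t\le6$.

The two sign classes of the weights have equal mass, which is at least $1$. The nodes $0$ and $1$ lie in different classes. For $\nu_0$, draw $t$ proportionally to $\lambda_t$ from the class containing $0$. For $\nu_1$, use the other class. Then set the coordinates to $1$ independently with probability $t\ln(1/\gamma)/\Delta\le1$.

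A monomial of degree $k$ has conditional expectation proportional to $t^k$, which proves 1. Under $\nu_0$ we have $t=0$ with probability at least $1-\gamma$, and under $\nu_1$ we always have $t\ge1$. This proves 2. Finally, $\mathbb Et\le6$ proves 3. ∎

**Lemma A.2.** *Let $\Delta,g\ge2$ be integers and $\alpha=(6e^2\Delta)^{-g}$. For every $w$, there is a union of $\Delta$ perfect matchings between two sets of size $w$, with parallel edges allowed, in which every set $F$ of at most $\alpha w$ edges touches at least $(1-1/g)|F|$ vertices.*

*Proof.* Choose the matchings independently and uniformly. A violating set of $f\ge2$ edges lies within some set of $k=\lfloor(1-1/g)f\rfloor$ vertices. The probability that one exists is at most
$$\binom{2w}k\binom{\Delta k}f\Big(\frac kw\Big)^f\le(2e^2\Delta)^f\Big(\frac kw\Big)^{f-k}\le(2e^2\Delta\alpha^{1/g})^f=3^{-f}.$$
These probabilities sum to less than $1$. ∎

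**Lemma A.3.** *Suppose $d$ is even, $w$ divides $M$, $S\le M$, and $(2w/(edS))^{d/2}>eM/S$. Then there are $M$ nonempty subsets of $[w]$, each of size at most $d$, such that each element lies in at most $dM/w$ of them and any $S$ of them cover at least $dS/2$ elements.*

*Proof.* Choose $d$ independent uniformly random maps $[M]\to[w]$, each taking every value $M/w$ times. Subset $t$ consists of the images of $t$. The probability that some $S$ subsets fit within $dS/2$ elements is at most
$$\binom MS\binom w{dS/2}\Big(\frac{dS}{2w}\Big)^{dS}\le\Big[\frac{eM}S\Big(\frac{edS}{2w}\Big)^{d/2}\Big]^S<1.\qquad∎$$

## B Guarantees for the schemes

Fix an integer $D\ge2$ and set
$$\Delta=\lceil C_{1/40}D^2\rceil,\qquad\eta=\frac1{240\Delta},\qquad L=\lceil\log_2\Delta\rceil,\qquad g=2D^L,\qquad q=\Big\lfloor\sqrt{\lfloor m/4\rfloor/C_\eta}\Big\rfloor.$$
Let $\alpha$ and the graph $\mathcal H$ be given by Lemma A.2. Take $m$ and $w$ large enough that $q\ge1$ and $\alpha w\ge3$. Then $\mathcal H$ has no three parallel edges.

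We assemble networks from copies of schemes. A copy may be *scaled*, which multiplies its capacities and weights by a positive integer. New edges meet a copy only at its outputs, which then become ordinary vertices. Restricting a state to a copy and undoing the scaling gives a state of that copy, because outputs are exempt from (S3). We call a former output open or closed according to this restricted state.

A *gate* is a new vertex $s$ joined to its *sources* by edges of weight $c_s$. Two rules follow from (S1)–(S3).

- **(R1)** A gate is closed if some source has potential $0$. It is open if all sources have potential greater than $c_s+\eta$.
- **(R2)** An open former output $s$ has potential $0$ if its new neighbors have total capacity at most $c_s/2$. Indeed, its load is at most $(1+\eta)c_s/2<(1-\eta)c_s$.

**Lemma B.1.**

1. *There is a scheme with error $\eta$, gain $1$ and cost $3$.*
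2. *The side of the outputs can be changed at a factor $3$ in cost, with the same error and gain.*
3. *Error $\gamma$ can be replaced by $3\gamma^2$ at a factor $31$ in cost, with the same gain.*

*Proof.* For 1, let output $l$ be a gate of capacity $1$ whose source is an input of capacity $2$. A marked input opens the gate. An unmarked input has potential $0$ by (S2) and (S3), and closes it. Draw the rows independently from the distributions $\nu_{y_l}$ of Lemma A.1, with error $\eta$, degree parameter $q$ and length $\lfloor m/4\rfloor$. The expectation of a monomial depends on $y_l$ only if the monomial contains more than $q$ bits of row $l$. This gives gain $1$.

For 2, scale by $2$, attach a gate of capacity $1$ to each output, and encode the complement of the secret. Rules (R1) and (R2) apply.

For 3, we use majority voting as in [18]. Take three independently sampled copies with the same secret, scaled by $8$. For each $l$ and each pair of copies, add a gate of capacity $2$ whose sources are their $l$-th outputs. The new output is a gate of capacity $1$ with these three gates as sources.

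If two old outputs are open, they have potential $0$, all three middle gates are closed, and the new output is open. If two are closed, their common gate is open and has potential $0$, so the new output is closed. The error is thus at most $3\gamma^2$, and the cost is at most $24\Lambda+7$. The expectation of a monomial factors over the copies, so the gain is preserved. ∎

**Lemma B.2 (Amplification step).** *Given schemes with error $\eta$, gains $\Gamma_1,\Gamma_2\ge1$ and costs $\Lambda_1,\Lambda_2$, there is a scheme with error $1/10$, gain $D\min(\Gamma_1,g\Gamma_2/2)$ and cost $O(\Lambda_1+\Delta\Lambda_2)$. The implied constant is absolute.*

*Proof.* Write $k$ for a left vertex of $\mathcal H$ and $l$ for a right vertex.

*Distribution.* Independently for each $l$, draw the bits $(z_e)_{e\ni l}$ from $\nu_{y_l}$, using Lemma A.1 with parameters $1/40$, $D$ and $\Delta$. Draw independent uniform masks $\sigma_k,\tau_l\in\{0,1\}$. For each edge $e=kl$, put
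$$\xi_e=z_e\oplus\sigma_k\oplus\tau_l.$$

*Network.* Let $C=\lceil40C_{1/40}\rceil+2$. For each $k$, create goods $a_k^0,a_k^1$ of capacity $8C$. For each $l$, create buyers $b_l^0,b_l^1$ of capacity $5$. For each edge $e=kl$ and each $i,j\in\{0,1\}$, create a path
$$a_k^i\ \overset{4}{\text{---}}\ h\ \overset{6}{\text{---}}\ h'\ \overset{4}{\text{---}}\ b_l^j$$
with the weights shown and its own middle vertices $h,h'$ of capacity $7$. We intend:

- $a_k^i$ to be open if $\sigma_k=i$, and closed otherwise;
- $b_l^j$ to be open if $\tau_l=j$, and closed otherwise;
- $h$ and $h'$ to be open if $\xi_e\oplus i\oplus j=1$, and closed otherwise.

To arrange this, we make all these vertices outputs of scaled copies of the given schemes, changing sides by Lemma B.1 where needed. The end vertices form four families of size $w$, each served by a copy of the first scheme. Splitting $\mathcal H$ into its matchings, the middle vertices form $8\Delta$ families of size $w$, each served by a copy of the second scheme. Given $(\sigma,\tau,\xi)$, sample the copies independently, with the intended values as their secrets.

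New output $l$ is a gate of capacity $1$ with sources $b_l^0,b_l^1$. The total cost is $O(\Lambda_1+\Delta\Lambda_2)$.

*Behavior of a path.* In any state, a path $a,h,h',b$ has three properties.

(i) If $h$ and $h'$ are closed, the path carries no flow. Their potentials are at least $7$, so this follows from (S1).

(ii) If $h$ and $h'$ are open and one end is closed, each end edge carries at most $14\eta$. Suppose $a$ is closed, so that $f_{ah}=0$. If $f_{h'b}>0$, then $\phi_{h'}\le4+\eta$, and so $\phi_h>0$. By (S3), $f_{hh'}\ge7(1-\eta)$. By (S2) at $h'$, $f_{h'b}\le14\eta$. The case of closed $b$ is symmetric.

(iii) If $h$ and $h'$ are open and $\phi_a=0$, then $\phi_b\ge3/2$. Indeed, $\phi_h\ge4$. If $\phi_b<3/2$, then $\phi_{h'}>5/2$, so $f_{hh'}=0$. Now (S3) gives $f_{h'b}\ge7(1-\eta)$, which contradicts (S2) at $b$.

*Error.* When its vertices behave as intended, a path is entirely open exactly if $i=\sigma_k$, $j=\tau_l$ and $z_e=1$. The paths belonging to the edges at one vertex of $\mathcal H$ contain at most $12\Delta$ vertices. Given $(z,\sigma,\tau)$, these all behave as intended in every state, except with probability $12\Delta\eta=1/20$.

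Let $y_l=0$. Except with probability $1/40+1/20$, all $z_e$ at $l$ vanish and the paths at $l$ behave as intended. By (i) and (ii), the load of the open vertex $b_l^{\tau_l}$ is at most $28\Delta\eta+1+\eta<5(1-\eta)$. Its potential is therefore $0$, and output $l$ is closed.

Let $y_l=1$. Except with probability $1/40$, some edge at $l$ has $z_e=1$. Let $e=kl$ be the first such edge. At most two edges join $k$ to $l$. The bits on the other edges at $k$ are independent of those at $l$, and their expected sum is at most $C_{1/40}$. By Markov's inequality, except with probability $1/40$, at most $C$ edges at $k$ have bit $1$.

Except with a further probability $1/20$, the paths at $k$ behave as intended. The load of $a_k^{\sigma_k}$ is then at most
$$7(1+\eta)C+28\Delta\eta<8C(1-\eta),$$
so its potential is $0$. By (iii), $b_l^{\tau_l}$ has potential at least $3/2$. The other source of output $l$ is closed, so the output is open. In both cases the error is at most $1/10$.

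*Gain.* Take a monomial of degree $E_1+E_2\le\alpha wq$, with $E_1$ variables in copies of the first scheme and $E_2$ in copies of the second. Its expectation given $(\sigma,\tau,\xi)$ factors over the copies. Each secret bit of a copy is a single bit of $(\sigma,\tau)$ or of $\xi$, possibly negated. The conditional expectation is therefore a linear combination of terms $\chi_U(\sigma,\tau)\chi_F(\xi)$ with
$$|U|\le\frac{E_1}{q\Gamma_1},\qquad|F|\le\frac{E_2}{q\Gamma_2}\le\alpha w.$$

Averaging over the masks kills such a term unless $U$ is the set of odd-degree vertices of the edge set $F$. In that case the term equals $\chi_F(z)$. By Lemma A.1, its expectation depends on $y_l$ only if $\deg_F(l)\ge D+2$.

Let $H$ be the number of such $l$, and let $V$ be the set of vertices touched by $F$. Every vertex of degree $1$ lies in $U$, so Lemma A.2 gives
$$DH-|U|\le\sum_{s\in V}\big(\deg_F(s)-2\big)=2|F|-2|V|\le\frac{2|F|}g.$$
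The degree in $y$ is thus at most
$$H\le\frac1{qD}\Big(\frac{E_1}{\Gamma_1}+\frac{2E_2}{g\Gamma_2}\Big),$$
which gives the stated gain. ∎

*Proof of Theorem 1.* Follow Lemma B.2 by $\lceil\log_2\log_2(240\Delta)\rceil$ rounds of Lemma B.1(3). This brings the error back to at most $\eta$. The resulting cost is at most $A(\Lambda_1+\Delta\Lambda_2)$, where $1\le A=O(\log^5D)$.

Let scheme $0$ be that of Lemma B.1(1). For $\ell\ge1$, build scheme $\ell$ by this operation, with scheme $\ell-1$ as the first scheme and scheme $\ell'=\max(\ell-1-L,0)$ as the second. Since $g/2=D^L$, induction gives gain
$$D\min(D^{\ell-1},D^{L+\ell'})=D^\ell.$$

Its cost is at most $3\Delta(2A)^\ell$, also by induction. It suffices to check that $\Delta$ times the cost of scheme $\ell'$ is at most $3\Delta(2A)^{\ell-1}$. For $\ell'=0$ this holds because that cost is $3$. For $\ell'>0$ it holds because $(2A)^L\ge\Delta$.

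Finally, choose $D$ so large that $2A\le D^{\delta/2}$ and $\eta\le\eta_0$. Allowing for a change of side, we may take $C_0=9\Delta$. ∎

## C Guarantees for the markets

*Proof of Lemma 2.* For each probe, add a vertex $t$ of capacity $c_*=w/(2dM)$, joined to the probe's outputs by edges of weight $1/2$. Call the resulting network $\mathcal N$. It has no outputs. The new neighbors of each former output have total capacity at most $1/2$, so rule (R2) applies to it.

*The market.* Add a buyer $0$ and a good $0$. Then add isolated vertices of capacity $1/(m+n)$ until there are $n$ buyers and $m$ goods. Since $\Lambda w\le r/4$ and the $M\le N/4$ probes lie on the larger side, at least $\lfloor m/4\rfloor$ goods are isolated. Identify that many of them with the coordinates of the rows $X_i$.

The total capacity is at most $Z=2\Lambda w$. Put $W=\lceil4Z/\eta\rceil$ and $\kappa=\eta/(4\Lambda)$. The budgets are $B_0=W$ and $B_i=c_i$ for $i\ne0$. Every buyer values good $0$ at $W$, and buyer $0$ values each good $j\ne0$ at $c_j$. For $i,j\ne0$, set
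$$v_{ij}=\begin{cases}\text{a fixed rational in }\big[c_je^{\kappa\omega_{ij}},\,c_je^{\kappa(\omega_{ij}+\eta)}\big]&\text{if }ij\text{ is an edge},\\4W&\text{if }i\text{ is an input and }j\text{ is a coordinate with }X_{ij}=1,\\c_j/2&\text{otherwise}.\end{cases}$$
For constant $d$ and $\eta$, all these numbers can be written with $O(\log mn)$ bits.

*The equilibrium gives a state.* Since $p_0=W\max_i\beta_i\le W+Z$, every $\beta_i$ is at most $1+\eta/4$. A good $j\ne0$ bought by buyer $0$ has price $\beta_0c_j$, so she spends at most $\beta_0Z<W$ on such goods. She therefore buys good $0$. This gives $\beta_0=\max_i\beta_i$ and $\beta_0W\ge W-\beta_0Z$, so $\beta_0\ge1/(1+\eta/4)$.

On $\mathcal N$, define nonnegative potentials and flows by
$$e^{\kappa\phi_i}=\frac{\beta_0}{\beta_i},\qquad e^{\kappa\phi_j}=\frac{p_j}{\beta_0c_j},\qquad f_{ij}=p_jx^*_{ij}.$$
Then $\rho_{ij}=e^{-\kappa(\phi_i+\phi_j)}v_{ij}/c_j$, which gives (S1). Condition (S2) holds for buyers by the budget constraint. It holds for goods because
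$$f(j)\le p_j\le\beta_0c_je^{\kappa(\Lambda+\eta)}\le(1+\eta)c_j.$$

Pairs with value $c_j/2$ have $\rho_{ij}\le1/2$ and are unused. A buyer with $\phi_i>0$ does not buy good $0$, so unless she is marked she spends her whole budget on edges. A good with $\phi_j>0$ is not bought by buyer $0$, so $f(j)=p_j\ge(1-\eta)c_j$. This proves (S3).

For a marked input, $4W\beta_i\le W+Z$. Hence $\beta_0/\beta_i\ge2$ and $\phi_i\ge(\ln2)/\kappa\ge\Lambda\ge c_i$, which is (S4).

*Reading a probe.* The entry of probe $t$ is $(0,t)$ if $t$ is a good and $(t,0)$ if $t$ is a buyer. Its *score* is $x_{0t}$ or $Wx_{t0}/c_*$, respectively, and its threshold corresponds to score $1/2$.

Call a pair *wasteful* if $\rho_{ij}\le1-\kappa/4$, and let $t$ be sound.

- If $t$ is true, its outputs have potential at least $1$. Each edge at $t$ then has $\rho\le e^{-\kappa(1/2-\eta)}$, so every pair at $t$ other than its entry is wasteful.
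- If $t$ is false, one of its outputs has potential $0$ by (R2). Then $\phi_t\ge1/2$, and its entry, which has $\rho=e^{-\kappa\phi_t}$, is wasteful.

Let $x$ be $\varepsilon$-optimal. The *loss* of a probe is the sum of the terms on the right of (1) that involve its vertex. All probes lie on one side, so their losses sum to at most $2W\varepsilon$. The number of probes with loss at least $\kappa c_*/200$ is therefore at most
$$\frac{400W\varepsilon}{\kappa c_*}=O\Big(\frac{d\Lambda^2\varepsilon M}{\eta^2}\Big).$$

For any other sound probe, the sum of $p_jx_{ij}$ over its wasteful pairs is at most $c_*/50$. We have $0.99W\le p_0\le1.01W$, and $p_t\ge0.99c_*$ when $t$ is a good. So a false probe has score at most $0.03$, and a true probe that is a good has score at least $0.97$.

If a true probe $t$ is a buyer, then $\psi(u_t(x)/u_t^*)<1/200$, which gives $u_t(x)>0.9u_t^*$. Hence
$$\sum_jp_jx_{tj}\ge\beta_tu_t(x)>0.9c_*.$$
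At least $0.88c_*$ of this sum comes from good $0$, so the score is at least $0.87$. In every case, a relative error of $1/10$ leaves the score on the correct side of $1/2$. ∎
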